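# McKean–Vlasov stochastic differential equations with a time-independent pair potential are universal approximators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectified neural networks are known to approximate expectations of McKean–Vlasov SDEs with pair interaction and additive noise. We ask, conversely, what these SDEs can approximate. We prove that their solution maps are dense among all continuous maps which send an initial law on the unit cube to a curve of laws starting from it. The same holds for laws on path space if and only if the dimension is at least two. The interaction kernel can be taken independent of time, of gradient type, and given by a ReLU network with one hidden layer.

## 1. Introduction

A McKean–Vlasov stochastic differential equation (SDE) describes a typical member of a large population of diffusing particles, each of which feels the average force exerted by the others [16, 20]. When the forces derive from an external potential and an even pair potential, the law of the particle solves the granular media equation, which is the gradient flow of a free energy [4].

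Building on the multilevel Picard method of [11], Neufeld and Nguyen [18] studied the functions $x\mapsto\mathbb E[f(X^x(T))]$, where $X^x$ solves a McKean–Vlasov SDE with a pair kernel $\mu$, additive noise, and initial law $\delta_x$. They showed that deep neural networks (DNNs) approximate these functions without the curse of dimensionality. They also pointed out that such expectations solve a linear Kolmogorov equation when there is no interaction. In that case the functions are severely constrained. For instance, in one dimension they are increasing whenever $f$ is.

This raises the following question: *which functions, and more generally which maps from initial laws to laws, are produced by the equations of* [18]*?* One expects constraints. The drift is linear in the law and does not depend on time, the noise cannot be switched off, and there is no spare coordinate in which to store the time or the initial condition.

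We have not found this question in the literature. The closest results are of three kinds.

First, Geshkovski, Rigollet and Ruiz-Balet [10] and Agrachev and Letrouit [1] steer *finitely many* measures to prescribed targets by deterministic interacting flows with *time-dependent* controls. For autonomous ordinary differential equations finite interpolation is possible, but uniform approximation is obstructed [14], see also [7].

Second, operators on measures can be approximated uniformly by networks acting on measures [2, 8, 9, 13, 23]. Lavenant and Savaré [13] treat Lipschitz operators which do not split atoms. Furuya, Nelsen and Cole [9] treat continuous operators on inputs which satisfy a uniform level set condition. Laws on path space are considered in [23]. These approximants are not solution maps of an autonomous equation with pair interaction.

Third, [3, 15] approximate given McKean–Vlasov dynamics by equations whose coefficients are themselves path-dependent or nonlinear in the law.

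In this paper we show that, after taking the closure, no constraint remains apart from continuity and the initial condition. This is true even for the granular media equation.

### 1.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\mathcal L(X)$ for the law of $X$. For a Polish metric space $E$, let $P_p(E)$ be the set of probability measures with finite $p$-th moment, equipped with the Wasserstein distance $\mathbf W_p$. If $E$ is compact, we write $P(E)$ for this compact space.

We use three standard facts [22]. The function $\mathbf W_p^p$ is convex under mixtures. The finitely supported measures on a dense subset of $E$ are dense in $P_p(E)$. On a compact subset of $P_p(\mathbb R^d)$ the $p$-th moments are uniformly integrable.

### 1.2. A mathematical framework for pair interactions

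**Setting 1.1.** Let $d\in\mathbb N$, $T\in(0,\infty)$, $p\in[1,\infty)$, $Q=[0,1]^d$, and let $\mathcal C=C([0,T],\mathbb R^d)$ carry the supremum norm. Let $W$ be a standard $d$-dimensional Brownian motion. For a bounded Lipschitz function $\mu\colon\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ and $\nu\in P(Q)$, let $X^{\mu,\nu}$ be the solution of

$$X(t)=X(0)+\int_0^t\mathbb E[\mu(y,X(s))]\big|_{y=X(s)}\,ds+W(t),\qquad t\in[0,T],\tag{1.1}$$

where $X(0)$ has law $\nu$ and is independent of $W$. Let $\mathcal M$ be the set of kernels

$$\mu(x,y)=-\nabla V(x)-\nabla U(x-y),\qquad V,U\in C_c^\infty(\mathbb R^d),\quad U\text{ even}.$$

Let $\mathcal N$ be the set of finite sums

$$\mu(x,y)=\sum_i\big[u_i(\langle e_i,x\rangle)+k_i(\langle e_i,x-y\rangle)\big]e_i,$$

where the $e_i$ are unit vectors, the functions $u_i,k_i\colon\mathbb R\to\mathbb R$ are continuous, compactly supported, and piecewise affine with finitely many pieces, and the $k_i$ are odd.

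Equation (1.1) is the equation of [18] with a general initial law. The class $\mathcal M$ gives granular media equations. Every kernel in $\mathcal N$ is the realization of a ReLU network with one hidden layer, and it also derives from an external potential and an even pair potential.

### 1.3. Main result

**Theorem 1.2.** *Assume Setting 1.1, and let $\mathcal K\in\{\mathcal M,\mathcal N\}$ and $\epsilon>0$.*

*(i) For every continuous $G\colon[0,T]\times P(Q)\to P_p(\mathbb R^d)$ with $G(0,\nu)=\nu$ for all $\nu$, there exists $\mu\in\mathcal K$ such that*

$$\sup_{\nu\in P(Q)}\ \sup_{t\in[0,T]}\mathbf W_p\big(\mathcal L(X^{\mu,\nu}(t)),G(t,\nu)\big)<\epsilon.$$

*(ii) Let $d\ge2$. For every continuous $G\colon P(Q)\to P_p(\mathcal C)$ such that $G(\nu)$ has initial marginal $\nu$ for all $\nu$, there exists $\mu\in\mathcal K$ such that*

$$\sup_{\nu\in P(Q)}\mathbf W_p\big(\mathcal L(X^{\mu,\nu}),G(\nu)\big)<\epsilon.$$

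*(iii) For $d=1$ and $\epsilon\le1/6$ the conclusion of (ii) is false, even if all bounded Lipschitz kernels are admitted.*

Solution maps of (1.1) are continuous, so (i) and (ii) identify their closure. For the expectations studied in [18] we obtain the following answer.

**Corollary 1.3.** *Assume Setting 1.1 and let $f\colon\mathbb R^d\to\mathbb R$ be Lipschitz. A continuous function $u\colon[0,T]\times Q\to\mathbb R$ is a uniform limit of functions $(t,x)\mapsto\mathbb E[f(X^{\mu,\delta_x}(t))]$ with $\mu\in\mathcal N$ if and only if*

$$u(0,\cdot)=f|_Q\qquad\text{and}\qquad\inf f\le u\le\sup f.$$

**Remark 1.4.** Interaction, external potential, and noise are all needed. If $U=0$, then $\mathcal L(X(T))$ is affine in $\nu$. If $V=0$, then the mean is conserved. Without noise, Dirac masses remain Dirac masses. Each of these properties passes to limits.

We add some comments on these statements. By Corollary 1.3, the maximum principle is the only constraint which survives from the Kolmogorov equation. Taking $f(x)=x_1$, every DNN function on $Q$ is a uniform limit of functions $x\mapsto\mathbb E[X_1^{\mu,\delta_x}(T)]$ with shallow kernels.

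Taking $G(t,\nu)=(1-t/T)\nu+(t/T)F(\nu)$ in (i) gives any continuous operator $F\colon P(Q)\to P_p(\mathbb R^d)$ at time $T$. It may split atoms, or reverse the order of the real line. The curves in (i) may be periodic or cross each other, although the approximating equation is an autonomous gradient flow. The processes in (ii) need not be Markov processes or semimartingales.

The theorem is qualitative. We prove no bound on the number of parameters or on the Lipschitz constant of $\mu$, whereas [18] keeps the latter fixed.

### 1.4. Outline of the proof and organization of the paper

Section 2 contains a perturbation lemma. In Section 3 we show that a time-dependent external potential can be imitated by an autonomous equation. A small mass diffuses out of the population through a gate, which closes by feedback once a prescribed amount has passed. This mass then slides down a potential according to a fixed timetable and acts on the other particles through the pair force. Its loss of potential energy pays for their motion.

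In Section 4 we use time-dependent potentials to gather the population at finitely many points and to move and split these points. The splitting ratio can be any continuous function of all the masses, because the Gibbs measure in a tiny well is a softmax of the mean field. In Section 5 we approximate $G$ by such operations.

Gathering mass into points and then steering the points is a strategy used in [10, 19]. Replacing an external protocol by an autonomous work source is a familiar idea in thermodynamics [6]. Universality of potential dynamics and of two-body interactions is known in other settings, where additional degrees of freedom are allowed [5, 21]. Here the clock and the memory have to be formed from the population itself.

## 2. Perturbation lemma

We assume Setting 1.1 from now on.

**Setting 2.1.** A *system* is a pair $S=(b,K)$ of the following kind. The function $b\colon[0,T]\times\mathbb R^d\to\mathbb R^d$ is bounded, measurable, and Lipschitz in space uniformly in time. The function $K\colon\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz. Let $X^{S,\nu}$ solve

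$$dX(t)=\big[b(t,X(t))+(K*\rho_t)(X(t))\big]dt+dW(t),\qquad\rho_t=\mathcal L(X(t)),\quad\rho_0=\nu.$$

Using the same $X(0)$ and $W$ for all systems, put

$$\mathbf D(S,S')=\sup_{\nu\in P(Q)}\big\|\,\|X^{S,\nu}-X^{S',\nu}\|_\infty\big\|_{L^p}.$$

A *ridge field* is a finite sum $\sum_i g_i(\langle e_i,\cdot\rangle)e_i$ with unit vectors $e_i$ and bounded Lipschitz profiles $g_i$. A *ridge system* is a pair $(b,K)$ of ridge fields in which the profiles of $K$ are odd. In particular it does not depend on time.

Strong existence and uniqueness follow from the usual fixed point argument [20, Chapter I, Theorem 1.1]. We identify the kernel $b(x)+K(x-y)$ with the system $(b,K)$.

**Lemma 2.2 (Perturbation lemma).** *Let $S_n=(b_n,K_n)$ and $S=(b,K)$ be systems with $\sup_n(\|b_n\|_\infty+\|K_n\|_\infty)<\infty$. Assume that $K_n\to K$ locally uniformly, and that $b_n(t,\cdot)\to b(t,\cdot)$ locally uniformly for almost every $t$. Then $\mathbf D(S_n,S)\to0$.*

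*Proof of Lemma 2.2.* All solutions are bounded by $R=C+\|W\|_\infty$, with $C$ independent of $n$ and $\nu$. Let $R'$ be an independent copy of $R$, and let $L$ be a Lipschitz constant of $b$ and $K$. Then $\Delta_n(t)=\big\|\sup_{s\le t}\|X^{S_n,\nu}(s)-X^{S,\nu}(s)\|\big\|_{L^p}$ satisfies

$$\Delta_n(t)\le3L\int_0^t\Delta_n(s)\,ds+\int_0^T\Big\|\sup_{\|x\|\le R+R'}\|(b_n-b)(s,x)\|+\sup_{\|x\|\le R+R'}\|(K_n-K)(x)\|\Big\|_{L^p}ds.$$

The last integral does not depend on $\nu$ and tends to zero by dominated convergence. Grönwall's inequality gives the claim. ∎

**Lemma 2.3.** *(i) For $V\in C_c^\infty(\mathbb R^d)$, the gradient $\nabla V$ is the locally uniform limit of a uniformly bounded sequence of ridge fields with compactly supported, piecewise affine profiles. The profiles can be taken odd if $V$ is even.*

*(ii) The sets $\mathcal M$, $\mathcal N$, and the set of ridge systems have the same closure with respect to $\mathbf D$.*

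*Proof of Lemma 2.3.* By Fourier inversion,

$$\nabla V(x)=\int\xi\,\big[a(\xi)\sin\langle\xi,x\rangle+\tilde a(\xi)\cos\langle\xi,x\rangle\big]\,d\xi$$

with Schwartz functions $a,\tilde a$, where $\tilde a=0$ if $V$ is even. Suitable finite Riemann sums are ridge fields which converge locally uniformly and for which $\sum_i\|g_i\|_\infty$ stays bounded. Approximate each profile on a long interval by a compactly supported, piecewise affine function, keeping its parity and not increasing its supremum norm. This proves (i).

By (i) and Lemma 2.2, $\mathcal M$ lies in the closure of $\mathcal N$, and $\mathcal N$ consists of ridge systems. A ridge field is the gradient of a function $F$ with $|F(x)|\le C\|x\|$, and $F$ is even if the profiles are odd. Multiply $F$ by $\phi(\cdot/n)$, where $\phi$ is an even smooth cutoff, and convolve with an even mollifier. The gradients stay bounded and converge locally uniformly. By Lemma 2.2, every ridge system therefore lies in the closure of $\mathcal M$. ∎

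We call the systems in this common closure *attainable*.

Two elementary estimates will be used repeatedly. First, an adapted part of the drift which is bounded by $L$ can be removed by Girsanov's theorem. By the Cauchy–Schwarz inequality, the resulting measure $\mathbb Q$ satisfies

$$\mathbb P(E)\le e^{L^2T/2}\,\mathbb Q(E)^{1/2}\tag{2.1}$$

for all events $E$. In particular, at a fixed positive time, processes with a common bound on the drift have uniformly absolutely continuous laws.

Second, let $dZ=\beta\,dt+dB$ be real valued, with $Z(0)\le R$ and $\beta\le0$ whenever $Z\ge R$. Looking at the last visit to $R$ gives

$$\max_{[0,T]}Z\le R+2\|B\|_\infty.\tag{2.2}$$

## 3. Removing the dependence on time

### 3.1. Diffusions which follow a timetable

**Lemma 3.1.** *Let $\tau>0$ and $M\in\mathbb N$ satisfy $M\tau>T$, let $a+2<z_1<\dots<z_M$, and let $B$ be a real Brownian motion. There exist Lipschitz functions $v_n$ supported in $[a,z_M+2]$ such that the solutions of $dZ_n=v_n(Z_n)\,dt+dB$, $Z_n(0)=a$, have the following properties as $n\to\infty$.*

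*(i) The probability that $Z_n$ stays in $[a-1,z_M+1]$ during $[0,T]$ tends to one.*

*(ii) For all $t\in(0,T]\setminus\tau\mathbb N$ we have $Z_n(t)\to z_{\lceil t/\tau\rceil}$ in probability.*

*Proof of Lemma 3.1.* After a translation, $a=-1$. Put $z_0=0$. For large $n$ choose a smooth function $w_n\colon\mathbb R\to(0,\infty)$, equal to $n$ outside $(0,M\tau)$, such that

$$\varphi_n(y):=\int_0^yw_n\longrightarrow z_j\qquad\text{for }y\in((j-1)\tau,j\tau),\ 1\le j\le M,\tag{3.1}$$

$$\int_Iw_n^2\ge1\qquad\text{for every interval }I\text{ of length }1/n.\tag{3.2}$$

To construct it, start with a positive function whose integral over $(0,M\tau)$ is $O(1/n)$. Add narrow bumps of integral $z_j-z_{j-1}$ just to the right of the points $(j-1)\tau$. Then add bumps of height $n^2$, with plateaus of length $n^{-4}$, at spacing $1/(5n)$ in $(0,M\tau)$. These last bumps ensure (3.2) and can be taken with total integral $O(1/n)$.

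Define $\tilde v_n$ by $\tilde v_n\circ\varphi_n=w_n+w_n'/(2w_n^2)$. This function is bounded and Lipschitz, and equals $n$ on $(-\infty,0]$. Let $d\tilde Z=\tilde v_n(\tilde Z)\,dt+dB$ with $\tilde Z(0)=0$. By Itô's formula, $Y=\varphi_n^{-1}(\tilde Z)$ satisfies

$$Y(t)=t+N(t),\qquad N(t)=\int_0^tw_n(Y)^{-1}\,dB.$$

Let $\psi(y)=2\int_{-\infty}^y\exp(-2\int_{y'}^yw_n^2)\,dy'$. Then $\psi+\psi'/(2w_n^2)=w_n^{-2}$, and $0\le\psi\le3/n$ by (3.2). Itô's formula for a primitive of $\psi$ gives

$$\mathbb E[N(T)^2]=\mathbb E\int_0^{Y(T)}\psi(y)\,dy\le\frac3n\big(T+\mathbb E|N(T)|\big).$$

Hence $\sup_{t\le T}|Y(t)-t|\to0$ in $L^2$ by Doob's inequality. Since $\varphi_n$ is increasing, (3.1) shows that $\tilde Z(t)\to z_{\lceil t/\tau\rceil}$ in probability, uniformly on compact subsets of $(0,T]\setminus\tau\mathbb N$. It also shows that $\mathbb P(\max_{[0,T]}\tilde Z\le z_M+1)\to1$.

Next, let $s(y)=\int_y^\infty\exp(-2\int_0^{y'}w_n^2)\,dy'$. Then $s(Y)$ is a positive local martingale, $s(0)\le2/n$, and $s(-1/(2n))\ge(e^n-1)/(2n^2)$. Therefore $\tilde Z$ reaches $-1/2=\varphi_n(-1/(2n))$ with probability at most $4n/(e^n-1)$.

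Let $v_n$ be $\tilde v_n$ times a nonnegative Lipschitz cutoff which equals one on $[-1+1/n,z_M+1]$ and vanishes outside $[-1,z_M+2]$. Until $Z_n$ reaches $0$, its drift is nonnegative, so $Z_n\ge-1+B$. Thus it reaches $-1+n^{-1/2}$ in a time which tends to zero in probability. From there, a Brownian motion with drift $n$ returns to $-1+1/n$ with probability $e^{2-2\sqrt n}$, and reaches $0$ in a time which tends to zero in probability.

So, with probability tending to one, $Z_n$ reaches $0$ in a vanishing time without going below $-2$. Both claims now follow from the strong Markov property and the estimates for $\tilde Z$. ∎

### 3.2. A clock formed from the population

**Lemma 3.2.** *Let $(b,K)$ be a system, $e$ a unit vector, and $g\colon\mathbb R^2\to\mathbb R$ bounded and Lipschitz. For every $\epsilon>0$ there exist bounded Lipschitz functions $u,k\colon\mathbb R\to\mathbb R$, with $k$ odd, such that the systems*

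$$\bar S=\big(b+g(t,\langle e,x\rangle)e,\ K\big),\qquad S=\big(b+u(\langle e,x\rangle)e,\ K+k(\langle e,x\rangle)e\big)$$

*satisfy $\mathbf D(S,\bar S)<\epsilon$.*

*Proof of Lemma 3.2.* Put $B=\langle e,W\rangle$ and $C_0=1+\|b\|_\infty+\|K\|_\infty+2\|g\|_\infty$. The letter $C$ denotes constants which depend only on $b,K,g,d,p,T$.

*Step 1: Construction.* We choose parameters in the following order, each depending on the earlier ones: $A\ge\sqrt d+5$ large, $\tau<\min\{1,T\}$ small, $\eta$ small, $\delta<1$ small, $\Lambda$ large, and $n$ large. We require

$$0<2\eta<\mathbb P\big(B(\tau)>2A+C_0+1\big).\tag{3.3}$$

Let $M=\lfloor T/\tau\rfloor+1$ and $z_j=10Aj$, and take $v_n$ from Lemma 3.1 with $a=A$.

The *gate* is the interval $[A-\delta,A]$. Let $\chi\colon\mathbb R\to[0,1]$ be Lipschitz, supported in the gate, and equal to one on its middle third. Let $\omega$ be a nonincreasing Lipschitz function which equals $1$ on $(-\infty,-A-1]$, $0$ on $[-A,z_M+2]$, and $-1$ on $[z_M+3,\infty)$. Put

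$$u=\Lambda\eta\chi+v_n+n\omega.$$

Choose a bounded odd Lipschitz function $k$, independent of $n$, such that $k=0$ on $[-4A,4A]$ and

$$k(z-z_j)=\eta^{-1}g(j\tau,z)-\Lambda\chi(z)\qquad\text{for }|z|\le2A,\ 1\le j\le M.$$

This is possible because the intervals $[-z_j-2A,-z_j+2A]$ are disjoint and lie in $(-\infty,-8A]$.

Write $X=X^{S,\nu}$ and $Z=\langle e,X\rangle$. Let $\zeta$ be the first time at which $Z=A$, and put $m(t)=\mathbb P(\zeta\le t)$. Then $m(0)=0$, and $m$ is continuous because $\mathbb P(Z(t)=A)=0$ for every $t$. Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is uniform in $\nu$.

*Step 2: The force exerted by the escaped mass.* The drift of $Z$ differs from $v_n(Z)+n\omega(Z)$ by a process bounded by a constant $C_1$ which is independent of $n$ and $\nu$. To reach $-2A$, the process must cross $[-2A,-A-1]$ against a drift of at least $n-C_1$. Hence the event $E_0=\{\min_{[0,T]}Z\le-2A\}$ has probability $o(1)$.

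Put $j(t)=\lceil(t-\zeta)/\tau\rceil$ for $t>\zeta$. Remove the bounded part of the drift by (2.1), and apply Lemma 3.1 after time $\zeta$, noting that $\omega=0$ on $[A-1,z_M+1]$. This gives

$$\mathbb E\int_0^T\mathbf 1_{\{\zeta<t\}}\min\{1,|Z(t)-z_{j(t)}|\}\,dt=o(1).$$

For $|z|\le2A$ we have $k(z-Z(t))=0$ on $\{\zeta\ge t\}\setminus E_0$. It follows for these $z$ that

$$\mathbb E[k(z-Z(t))]=\hat g(t,z)-\Lambda m(t)\chi(z)+r(t,z),$$

where

$$\hat g(t,z)=\eta^{-1}\mathbb E\big[\mathbf 1_{\{\zeta<t\}}g(j(t)\tau,z)\big],\qquad\theta:=\int_0^T\sup_{|z|\le2A}|r(t,z)|\,dt=o(1).$$

Consequently, as long as $t<\zeta$ and $Z(t)\ge-2A$,

$$dZ=\big[\beta(t)+\Lambda(\eta-m(t))\chi(Z)+n\omega(Z)+r(t,Z)\big]dt+dB,\tag{3.4}$$

where $\beta(t)=\langle e,b(t,X)+K*\rho_t(X)\rangle+\hat g(t,Z)$. We have $|\beta(t)|\le C_0$ if $m(t)\le2\eta$, and $|\beta(t)|\le C_2:=C_0/\eta$ in any case. In (3.4) the term $n\omega(Z)$ is nonnegative, and it vanishes if $Z\ge-A$. We call $\Lambda(\eta-m(t))\chi(Z)$ the *gate term*.

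*Step 3: The escaped mass is almost independent of $\nu$.* We claim that $\delta,\Lambda,n$ can be chosen so that, for all $\nu$,

$$\eta\le m(\tau)\le m(T)\le(1+\tau)\eta.\tag{3.5}$$

Suppose that $m(\tau)<\eta$. Then the gate term is nonnegative on $[0,\tau]$. On $\{\zeta>\tau\}\setminus E_0$, equation (3.4) gives $A>Z(\tau)\ge-A-C_0-\theta+B(\tau)$. By (3.3) this implies $m(\tau)\ge2\eta-o(1)$, a contradiction for large $n$.

For the upper bound put $\kappa=\tau\eta/7$. We may assume that $m(T)>\eta+\kappa$. Let $t_0<t_1$ be the first times at which $m$ equals $\eta$ and $\eta+\kappa$. These times are deterministic. Let $\sigma$ be the first time at which $Z=A-\delta$.

Extend $B$ to a two-sided Brownian motion. For $0<\ell'\le\ell\le1/C_2$ consider the events

$$\begin{aligned}
E_1&=\{\exists\,s,s'\in[0,T]:\ |s-s'|\le\ell,\ |B(s)-B(s')|>1\},\\
E_2&=\{\exists\,s\in[t_0-\ell',t_0+\ell']\ \ \forall\,s'\in[0,\ell]:\ B(s)-B(s-s')\ge-C_2s'-2\delta\},\\
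E_3&=\{\forall\,s'\in[0,\ell']:\ B(t_1)-B(t_1-s')\ge-C_2s'-2\delta\},\\
E_4&=\{\sigma\le T,\ \ \forall\,s'\in[0,\ell']:\ B(\sigma+s')-B(\sigma)\le C_2s'+2\delta\},\\
E_5&=\{\exists\,0\le s<s'\le T:\ B(s')-B(s)\ge\delta/6+(\Lambda\kappa-C_2)(s'-s)\}.
\end{aligned}$$

We can make each of $E_0,\dots,E_5$ have probability at most $\kappa$, uniformly in $\nu$, as follows. First choose $\ell$ to control $E_1$. The probabilities of $E_2$ and $E_3$ do not depend on $t_0$ and $t_1$. As $\ell',\delta\downarrow0$, the event $E_2$ decreases to a null event, because the one-sided difference quotients of $B$ at a fixed time are almost surely unbounded in both directions. Fix $\ell'$ accordingly. By the same fact and the strong Markov property, a sufficiently small $\delta$ also controls $E_3$ and $E_4$. Then choose $\Lambda$ to control $E_5$, using the uniform continuity of $B$. Finally take $n$ so large that $\mathbb P(E_0)\le\kappa$ and $\theta\le\delta/6$.

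It remains to show that

$$\{t_1<\zeta\le T\}\subseteq E_0\cup\dots\cup E_5,\tag{3.6}$$

since then $m(T)\le\eta+7\kappa$. Consider an outcome outside $E_0\cup E_1$ with $t_1<\zeta\le T$. We use the following observation.

> $(*)$ Let $s<\zeta$ and $\lambda\le\ell$. Suppose that $Z(s)\ge A-\delta$ and that the gate term is nonpositive on $[s-\lambda,s]\cap[0,T]$. Then $B(s)-B(s-s')\ge-C_2s'-2\delta$ for all $s'\in[0,\lambda]$.

Indeed, on a subinterval of this window on which $Z\ge-A$, the process $Z$ increases by at most $C_2\ell+\theta+1\le3$. Going backwards from $s$, we get $Z\ge A-4>\sqrt d$ on the whole window. So the window does not contain the time $0$, and $\omega(Z)$ vanishes on it. Now (3.4) gives

$$-\delta\le Z(s)-Z(s-s')\le C_2s'+\theta+B(s)-B(s-s'),$$

which proves $(*)$.

If $Z(t_1)<A-\delta$, then $Z$ crosses the middle third of the gate between the times $t_1$ and $\zeta$. There the gate term is at most $-\Lambda\kappa$, so $E_5$ occurs. If $Z(t_1)\ge A-\delta$, then $\sigma\le t_1$, and one of the following cases applies.

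- If $t_1\ge t_0+\ell'$, then $(*)$ with $s=t_1$ and $\lambda=\ell'$ gives $E_3$.
- If $|\sigma-t_0|\le\ell'$, then $(*)$ with $s=\sigma$ and $\lambda=\ell$ gives $E_2$, since the gate term vanishes before $\sigma$.
- If $\sigma<t_0-\ell'$, then on $[\sigma,\sigma+\ell']$ the gate term is nonnegative and $Z<A$. So (3.4) gives $E_4$.

This proves (3.6), and hence (3.5).

*Step 4: Comparison.* For $t>\tau$ we have $|j(t)\tau-t|\le\tau$ on $\{\zeta\le\tau\}$. Thus (3.5) gives $|\hat g(t,z)-g(t,z)|\le C\tau$ for $t>\tau$, and $|\hat g|\le2\|g\|_\infty$ at all times. Hence $\int_0^T\sup_z|\hat g-g|\,dt\le C\tau$.

Let $F$ be the event that $Z$ leaves $(-A,A-1)$ by time $T$. By (3.4) and (3.5), $F\subseteq\{\|B\|_\infty\ge A-C\}$, so $\mathbb P(F)\le Ce^{-A}$. Put $\bar X=X^{\bar S,\nu}$. Outside $F$ the drift of $X$ is $b+K*\rho_t+(\hat g+r)e$, and therefore

$$\sup_{s\le t}\|X(s)-\bar X(s)\|\le C\tau+\theta+C\int_0^t\big(\|X(s)-\bar X(s)\|+\mathbb E\|X(s)-\bar X(s)\|\big)ds.$$

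Both $\bar X$ and the component of $X$ orthogonal to $e$ are bounded by $C+\|W\|_\infty$. For $n\ge C_1$, the bound (2.2) applied to $\pm Z$ gives

$$\|Z\|_\infty\le A+1+2\|B\|_\infty+(z_M+3)\mathbf 1_{\{\zeta\le T\}}.$$

We use these bounds on $F$, together with $\mathbb P(\zeta\le T)\le2\eta$. The inequalities of Hölder and Grönwall then yield

$$\mathbf D(S,\bar S)\le C\big(Ae^{-A/(2p)}+\tau+z_M\eta^{1/p}\big)+o(1).$$

The number $z_M$ depends only on $A$, $\tau$, and $T$. Choosing the parameters in the stated order makes the right-hand side smaller than $\epsilon$. ∎

**Lemma 3.3.** *Let $b_0$ be a ridge field, let $t\mapsto V(t,\cdot)\in C_c^\infty(\mathbb R^d)$ be a step function with finitely many steps, and let $U\in C_c^\infty(\mathbb R^d)$ be even. Then $(b_0-\nabla V,-\nabla U)$ is attainable.*

*Proof of Lemma 3.3.* By Lemmas 2.2 and 2.3(i), the system is a limit of systems

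$$\Big(b_0+\sum_{i=1}^I\alpha_i(t)g_i(\langle e_i,x\rangle)e_i,\ K\Big),$$

where $K$ is a ridge field with odd profiles, the $g_i$ are bounded and Lipschitz, and the $\alpha_i$ are indicator functions of intervals. By Lemma 2.2 we may replace the $\alpha_i$ by bounded Lipschitz functions. Now apply Lemma 3.2 to each of the $I$ time-dependent terms in turn. This gives a ridge system at arbitrarily small distance. ∎

## 4. Finite schemes

### 4.1. Moves and splits

**Setting 4.1.** Let $h>0$. An *$h$-scheme* consists of times $0=t_0<\dots<t_N=T$, finite sets $\Sigma_0,\dots,\Sigma_N\subset\mathbb R^d$, and $N$ steps. We require that $\Sigma_0\subseteq Q$ and that every point of $Q$ is within distance $h$ of $\Sigma_0$. The $n$-th step is of one of two types.

- A *move* is a surjection $\pi\colon\Sigma_{n-1}\to\Sigma_n$ such that the convex hulls of the sets $\{c\}\cup\pi^{-1}(c)$, $c\in\Sigma_n$, are pairwise disjoint and have diameter at most $h$.
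- A *split* consists of a point $c\in\Sigma_{n-1}$, a vector $v$ with $0<\|v\|\le h$, and a continuous function $q\colon P(\Sigma_{n-1})\to[0,1]$. All other points of $\Sigma_{n-1}$ must have distance greater than $\|v\|$ from $c$, and $\Sigma_n=(\Sigma_{n-1}\setminus\{c\})\cup\{c+v,c-v\}$.

For $m\in P(\Sigma_0)$ define a chain $Y_0^m,\dots,Y_N^m$ with $\mathcal L(Y_0^m)=m$ as follows. In a move, $Y_n^m=\pi(Y_{n-1}^m)$. In a split, a particle at $c$ goes to $c+v$ with probability $q(\mathcal L(Y_{n-1}^m))$ and to $c-v$ otherwise, independently of its past, while particles at other points stay. Let $Y^m\in\mathcal C$ be the polygonal path with $Y^m(t_n)=Y_n^m$.

The next two lemmas provide the potentials which implement these steps.

**Lemma 4.2 (Traps).** *Let $A_1,\dots,A_J\subset\mathbb R^d$ be disjoint compact convex sets, let $c_j\in A_j$, and let $s,L,\theta>0$. There exists $V\in C_c^\infty(\mathbb R^d)$, supported in the $\theta$-neighbourhood of $\bigcup_jA_j$, with the following property. Let $dX=(-\nabla V(X)+\beta)\,dt+dW$ with $\|\beta\|\le L$. Outside an event of probability at most $\theta$, if $X(0)\in A_j$, then $X$ stays within distance $\theta$ of $A_j$ during $[0,s]$ and $\|X(s)-c_j\|\le\theta$.*

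*Proof of Lemma 4.2.* Decreasing $\theta$, we may assume that the $\theta$-neighbourhoods of the $A_j$ are disjoint. Take $V(x)=\frac\lambda2\|x-c_j\|^2$ on the $\theta/2$-neighbourhood of $A_j$. If $X(0)\in A_j$, then until $X$ leaves this neighbourhood,

$$X(t)=\big[c_j+e^{-\lambda t}(X(0)-c_j)\big]+\int_0^te^{-\lambda(t-r)}\beta(r)\,dr+\int_0^te^{-\lambda(t-r)}\,dW(r).$$

The bracket lies in $A_j$, and the first integral has norm at most $L/\lambda$. By integration by parts and the continuity of $W$, the second integral tends to zero uniformly on $[0,s]$ almost surely as $\lambda\to\infty$. So a large $\lambda$ suffices. ∎

**Lemma 4.3 (Nonlinear response to a linear field).** *Let $\Delta\subset\mathbb R^J$ be compact, $q\colon\Delta\to[0,1]$ continuous, $v\in\mathbb R^d\setminus\{0\}$, and $\theta>0$. There exist $H_0,\dots,H_J\in C_c^\infty(\mathbb R^d)$ and $s>0$ such that the solutions of*

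$$d\xi^m=-\nabla\Big(H_0+\sum_{j=1}^Jm_jH_j\Big)(\xi^m)\,dt+dW,\qquad\xi^m(0)=0,\tag{4.1}$$

*satisfy $|\mathbb P(\langle v,\xi^m(s)\rangle>0)-q(m)|<\theta$ for all $m\in\Delta$. This probability is continuous in $m$.*

*Proof of Lemma 4.3.* Choose a fine net $m^1,\dots,m^I$ of $\Delta$ and then a large $\lambda$, so that the Nadaraya–Watson average [17]

$$\bar q(m)=\frac{\sum_iq(m^i)e^{-\lambda\|m-m^i\|^2}}{\sum_ie^{-\lambda\|m-m^i\|^2}}$$

is within $\theta/4$ of $q$ on $\Delta$. For $1\le j\le J$ choose $H_j\in C_c^\infty(\mathbb R^d)$ with $H_j(\pm iv)=-\lambda m^i_j$ for $1\le i\le I$. Put

$$\gamma=\sum_ie^{-\lambda\|m^i\|^2}\big(q(m^i)\delta_{iv}+(1-q(m^i))\delta_{-iv}\big).$$

The probability measure proportional to $\exp(-2\sum_{j\ge1}m_jH_j)\,\gamma$ gives mass $\bar q(m)$ to the half-space $\{\langle v,\cdot\rangle>0\}$.

For the moment let $e^{-2H_0}$ be the density of the convolution of $\gamma$ with the centred normal law of covariance $\sigma^2\mathrm{Id}$. Then $\nabla H_0(\xi)-\xi/(2\sigma^2)$ is bounded and Lipschitz. Equation (4.1) has the invariant law $\pi_m$ with density proportional to $\exp(-2H_0-2\sum_{j\ge1}m_jH_j)$. For small $\sigma$, the mass which $\pi_m$ gives to the half-space is within $\theta/4$ of $\bar q(m)$, uniformly in $m$.

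By Girsanov's theorem, the transition probabilities of (4.1) are equivalent to Lebesgue measure, and $\mathcal L(\xi^m(s))$ is continuous in $m$ in total variation. Doob's theorem states that a Markov chain with mutually equivalent transition probabilities and an invariant law converges to that law in total variation from every starting point, see [12]. Thus the total variation distance between $\mathcal L(\xi^m(s))$ and $\pi_m$ decreases to zero as $s\to\infty$. It is continuous in $m$, so by Dini's theorem there is an $s$ for which it is less than $\theta/4$ on all of $\Delta$.

Finally, cut off $H_0$ outside a ball which $\xi^m$ leaves before time $s$ with probability less than $\theta/4$, uniformly in $m$. Continuity in $m$ follows again from Girsanov's theorem. ∎

### 4.2. SDE representation of schemes

**Lemma 4.4.** *For every $h$-scheme there exists an attainable system $S$ with the following property. For every $\nu\in P(Q)$ there exists $m\in P(\Sigma_0)$ such that*

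$$\mathbf W_p\big(\mathcal L(X^{S,\nu}),\mathcal L(Y^m)\big)\le5h.$$

*Proof of Lemma 4.4.* If step $n$ is a split, we denote its data by $c_n,v_n,q_n$.

*Step 1: Two reductions.* We may assume that

$$\text{the vectors }\pm(c_n-c'),\ \text{ where }n\text{ is a split and }c'\in\Sigma_{n-1}\setminus\{c_n\},\ \text{ are pairwise distinct.}\tag{4.2}$$

To achieve this, precede each split by a very short move which displaces all points by tiny generic vectors, and follow it by a very short move which undoes the displacement.

Next, regard $q_n$ as a function of the masses $m_{c'}$, $c'\ne c_n$. By Lemma 4.3 we may assume that $q_n(m)=\mathbb P(\langle v_n,\xi^m(s_n)\rangle>0)$, where $\xi^m$ solves (4.1) with potentials $H_{n,0}$ and $H_{n,c'}$.

By induction over the finitely many steps, the two reductions change $\mathcal L(Y^m)$ arbitrarily little, uniformly in $m$.

*Step 2: The system.* Let $\delta>0$ be small. From now on $o(1)$ refers to $\delta\to0$ and is uniform in $\nu$. Put

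$$U(x)=\sum_{n\text{ split}}\ \sum_{c'\in\Sigma_{n-1}\setminus\{c_n\}}\Big[H_{n,c'}\Big(\frac{x-(c_n-c')}\delta\Big)+H_{n,c'}\Big(\frac{-x-(c_n-c')}\delta\Big)\Big].$$

This function is even and vanishes on a fixed neighbourhood of $0$. Moreover, $\|\nabla U\|_\infty=O(1/\delta)$.

Fix $R$ such that $[-R,R]^d$ contains the $3h$-neighbourhood of every $\Sigma_n$. Let the $i$-th component of $b_0$ be a bounded Lipschitz function of $x_i$ which vanishes for $|x_i|\le R$ and equals $-\operatorname{sign}(x_i)\|\nabla U\|_\infty$ for $|x_i|\ge R+1$.

We will define a step function $t\mapsto V(t,\cdot)$ with supports in $[-R,R]^d$. The system $S=(b_0-\nabla V,-\nabla U)$ is then attainable by Lemma 3.3. By (2.2), $X=X^{S,\nu}$ satisfies

$$\|X_i\|_\infty\le R+1+2\|W_i\|_\infty,\qquad1\le i\le d.\tag{4.3}$$

We always apply Lemma 4.2 with $\theta=\delta^2$, and with $L$ a bound for the rest of the drift.

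*Initial phase.* Let $V=0$ on $[0,\delta^2]$. The displacement during this time tends to zero in probability. Hence, with probability $1-o(1)$, there is a $c\in\Sigma_0$ such that $X(\delta^2)$ lies in the intersection of the open Voronoi cell of $c$ with the open ball of radius $2h$ about $c$.

For fixed $\delta$, the laws of $X(\delta^2)$ are absolutely continuous uniformly in $\nu$. We may therefore shrink these open convex sets to compact convex sets containing the points $c$, at a cost of at most $\delta$ in probability. On $[\delta^2,2\delta^2]$ use Lemma 4.2 for these sets, with targets $c$. Put $t_0'=2\delta^2$ and $t_n'=t_n$ for $n\ge1$.

*Moves.* On $[t_{n-1}',t_n']$ use Lemma 4.2 for the closed $\delta^2$-neighbourhoods of the convex hulls in Setting 4.1, with the points of $\Sigma_n$ as targets.

*Splits.* During the first $\delta^2s_n$ units of time of $[t_{n-1}',t_n']$, let $V$ be the sum of $H_{n,0}((x-c_n)/\delta)$ and the potential of Lemma 4.2 for the closed balls of radius $\delta^2$ about the points $c'\ne c_n$, with their centres as targets. For the rest of the interval use Lemma 4.2 for the same balls together with the sets

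$$A_\pm=\big\{x:\ \|x-c_n\|\le\|v_n\|,\ \ \pm\langle v_n,x-c_n\rangle\ge\delta^2\big\},$$

whose targets are $c_n\pm v_n$.

*Step 3: Induction over the steps.* Let $\hat Y_n$ be a point of $\Sigma_n$ nearest to $X(t_n')$, and put $m=\mathcal L(\hat Y_0)$. We claim for every $n$ that:

(a) $\|X(t_n')-\hat Y_n\|\le\delta^2$ with probability $1-o(1)$;

(b) the laws of $(\hat Y_0,\dots,\hat Y_n)$ and $(Y_0^m,\dots,Y_n^m)$ differ by $o(1)$ in total variation.

The case $n=0$ and the induction step for a move follow from Lemma 4.2.

Consider a split, and write $c=c_n$ and $\hat m=\mathcal L(\hat Y_{n-1})$. On the event $E=\{\|X(t_{n-1}')-c\|\le\delta^2\}$ put

$$\xi(r)=\delta^{-1}\big(X(t_{n-1}'+\delta^2r)-c\big),\qquad r\in[0,s_n].$$

Then $\|\xi(0)\|\le\delta$, and $\xi$ is driven by a rescaled Brownian motion $\tilde W$ which is independent of the past. While $X$ is in a fixed small neighbourhood of $c$, the drift of $\xi$ is

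$$-\nabla H_{n,0}(\xi)-\int\delta\,\nabla U(c+\delta\xi-y)\,\rho_t(dy),\qquad t=t_{n-1}'+\delta^2r.\tag{4.4}$$

This is bounded independently of $\delta$, so $\mathbf 1_E\sup_r\|\xi(r)\|$ is bounded in probability.

Together with the induction hypothesis and Lemma 4.2, this shows that throughout this period $\rho_t$ has mass $\hat m_c+o(1)$ within distance $\sqrt\delta$ of $c$. It also has mass $\hat m_{c'}+o(1)$ within distance $2\delta^2$ of each $c'\ne c$.

For $\xi$ in a bounded set, the mass near $c$ does not contribute to the integral in (4.4). For $\|y-c'\|\le2\delta^2$, condition (4.2) gives

$$\delta\,\nabla U(c+\delta\xi-y)=\nabla H_{n,c'}(\xi)+O(\delta).$$

The remaining mass contributes $o(1)$, because $\delta\nabla U$ is bounded. Hence (4.4) differs from the drift in (4.1) with parameter $\hat m$ by $o(1)$, locally uniformly in $\xi$.

Let $\xi^{\hat m}$ be driven by $\tilde W$. Grönwall's inequality gives $\mathbf 1_E\|\xi(s_n)-\xi^{\hat m}(s_n)\|\to0$ in probability, uniformly in $\nu$. The laws of $\xi^{\hat m}(s_n)$ are tight and uniformly absolutely continuous. So on $E$, up to an event of probability $o(1)$, the point $X(t_{n-1}'+\delta^2s_n)$ lies in $A_+$ or $A_-$ according to the sign of $\langle v_n,\xi^{\hat m}(s_n)\rangle$.

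This sign is independent of the past, and it is positive with probability $q_n(\hat m)=q_n(\mathcal L(Y_{n-1}^m))+o(1)$. Lemma 4.2 now gives (a) and (b).

*Step 4: The error.* With probability $1-o(1)$, for every $n$ the process $X$ stays within $3h$ of $\hat Y_{n-1}$ during $[t_{n-1},t_n]$, and $\|\hat Y_n-\hat Y_{n-1}\|\le h$. On this event $X$ is uniformly within $4h$ of the polygonal path through the $\hat Y_n$. By (4.3) and (b),

$$\mathbf W_p(\mathcal L(X),\mathcal L(Y^m))\le4h+o(1).$$

Taking $\delta$ and the errors of Step 1 small enough proves the lemma. ∎

## 5. Approximation of arbitrary solution maps

*Proof of Theorem 1.2.* For $\Gamma\in P_p(\mathcal C)$ with time marginals $\Gamma_t$, put

$$\operatorname{err}(\Gamma,\nu)=\sup_t\mathbf W_p(\Gamma_t,G(t,\nu))\ \text{ in case (i)},\qquad\operatorname{err}(\Gamma,\nu)=\mathbf W_p(\Gamma,G(\nu))\ \text{ in case (ii)}.$$

This function is $1$-Lipschitz in $\Gamma$, and its $p$-th power is convex in $\Gamma$. It has a modulus of continuity in $\nu$ which does not depend on $\Gamma$.

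It suffices to construct, for arbitrarily small $h$, an $h$-scheme with

$$\sup_{m\in P(\Sigma_0)}\operatorname{err}(\mathcal L(Y^m),m)<\epsilon/2.\tag{5.1}$$

Indeed, the measures in Lemma 4.4 satisfy $\mathbf W_p(\nu,m)\le5h$, as one sees at time $0$. For small $h$ the system of that lemma therefore has $\sup_\nu\operatorname{err}(\mathcal L(X^{S,\nu}),\nu)<\epsilon$. Lemma 2.3(ii) then gives the kernel $\mu\in\mathcal K$.

*Items (i) and (ii) for $d\ge2$.* Fix $h$ and an admissible set $\Sigma_0$. For each $m^*\in P(\Sigma_0)$ there exists $\Gamma\in P_p(\mathcal C)$ with $\Gamma_0=m^*$ and $\operatorname{err}(\Gamma,m^*)<\epsilon/2$. In case (ii) take $G(m^*)$. In case (i), glue optimal couplings of the measures $G(t,m^*)$ along a fine time grid and interpolate linearly.

Write $\Gamma=\sum_cm_c^*\Gamma^c$, where $\Gamma^c$ is carried by paths starting at $c$ and is arbitrary if $m_c^*=0$. By density, we may take each $\Gamma^c$ to be supported on finitely many polygonal paths. Then $\operatorname{err}(\sum_cm_c\Gamma^c,m)<\epsilon/2$ for all $m$ near $m^*$.

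A finite partition of unity on $P(\Sigma_0)$ and the convexity of $\operatorname{err}^p$ now give finitely many polygonal paths $\gamma_{c,l}$ with $\gamma_{c,l}(0)=c$, and probability vectors $(q_{c,l}(m))_l$ which are continuous in $m$, such that

$$\sup_{m\in P(\Sigma_0)}\operatorname{err}\Big(\sum_{c,l}m_c\,q_{c,l}(m)\,\delta_{\gamma_{c,l}},\,m\Big)<\epsilon/2.\tag{5.2}$$

This inequality survives small uniform changes of the weights and paths. In particular we may assume that $q_{c,l}>0$.

During a short interval $[0,t^*]$, replace each $c$ by distinct nearby points $c^{(l)}$, using successive splits with tiny vectors. The $l$-th split separates $c^{(l)}$ from the remainder with probability $q_{c,l}(m)/\sum_{l'\ge l}q_{c,l'}(m)$. This is a continuous function of the current law, because $m_c$ is the total mass of the descendants of $c$.

On $[t^*,T]$ choose polygonal paths on a common time grid which start at the points $c^{(l)}$ and are close to the paths $\gamma_{c,l}$. We perturb their vertices, one grid time after another, so that no two paths are at the same place at the same time. This is possible because a segment starting at $a\ne0$ contains $0$ only if its endpoint lies on the ray $\{-\lambda a:\lambda\ge0\}$, which is a null set for $d\ge2$.

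The paths then keep a positive distance from each other. Following them along a sufficiently fine time grid is a sequence of moves. By (5.2), the resulting scheme satisfies (5.1).

*Item (i) for $d=1$.* Paths cannot cross in this case, so we store $m$ in a small mass and redistribute the population repeatedly. Let $1/h\in\mathbb N$ and $\Sigma_0=h\mathbb Z\cap[0,1]$.

For $R\in\mathbb N$, let $\Pi$ act on measures by projecting each point to $[-R,R]$ and then dividing its mass between the two neighbouring points of $h\mathbb Z$ by linear interpolation. The map $\Pi$ is continuous and fixes every element of $P(\Sigma_0)$. Since $G$ has compact range, we can choose $R$ so that $\mathbf W_p(\Pi G,G)\le2h$ everywhere.

Let $x_1<\dots<x_J$ be the points of $h\mathbb Z\cap[-R,R+2]$, and write measures on them as row vectors. Let $\iota m$ be the translate of $m$ by $R+1$. For small $\alpha>0$ put

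$$\tilde G(t,m)=(1-\alpha t)\,\Pi G(t,m)+\alpha t\,\iota m.$$

Then $\tilde G(0,m)=m$, and $\tilde G(t,\cdot)$ is injective for every $t$.

The scheme first makes all weights positive. Split each current point $x\ne x_J$ with $v=h/4$ and $q=\alpha$. Then make the move which sends $x+h/4$ to $x+h$ and $x-h/4$ to $x$. This round has an invertible triangular transition matrix $\mathsf P_+$. Its mirror image has a matrix $\mathsf P_-$.

Perform $J$ rounds of each kind. The matrix $\mathsf P=\mathsf P_+^J\mathsf P_-^J$ is invertible, and all its entries are at least some $\alpha'>0$. As $\alpha\to0$, this matrix and all its partial products tend to the identity.

Put $F(t,m)=\tilde G(t,m)\mathsf P$. Fix $\alpha$ so small that $\mathbf W_p(F,G)\le3h$ everywhere and that the law after each round is within $h$ of $m$. After the last round the law is $F(0,m)$. The map $F$ is continuous and injective in $m$, and all its weights are at least $\alpha'$.

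Choose a grid $0=s_0<\dots<s_I=T$ with the following two properties for all $m$. On each grid interval $G(\cdot,m)$ varies by at most $h$. Moreover, for $a=F(s_i,m)$ and $a'=F(s_{i+1},m)$, the numbers

$$D_k=\sum_{l\le k}(a_l'-a_l)$$

satisfy $|D_k|\le\alpha'/2$. We pass from $a$ to $a'$ as follows, using $v=h/4$ in all splits.

1. Split each $x_k$ into two equal halves.
2. For $k<J$, merge $x_k+h/4$ and $x_{k+1}-h/4$ at their midpoint. The weights are now $a_1/2,\ (a_1+a_2)/2,\ \dots,\ (a_{J-1}+a_J)/2,\ a_J/2$. They determine $a$.
3. Split the $k$-th midpoint, giving mass $a_k/2+D_k$ to the left point and $a_{k+1}/2-D_k$ to the right point. Both numbers are nonnegative.
4. Merge $x_k-h/4$ and $x_k+h/4$ at $x_k$. Since $D_0=D_J=0$, the mass at $x_k$ is $a_k+D_k-D_{k-1}=a_k'$.

Before each split in the third operation, the current law is a continuous injective function of $m$ on the compact set $P(\Sigma_0)$. The required probability is continuous in $m$, since the mass being split is at least $\alpha'$. It is therefore a continuous function of the current law on a compact subset of the simplex. Tietze's theorem extends it to an admissible $q$.

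Place the passage from $F(s_i,m)$ to $F(s_{i+1},m)$ in $[s_i,s_{i+1}]$, and place the initial rounds at the beginning of $[s_0,s_1]$. During one round or one passage, a particle stays within $2h$ of its starting point. Hence $\operatorname{err}(\mathcal L(Y^m),m)\le6h$, which gives (5.1) for small $h$.

*Item (iii).* Let $G(\nu)$ be the law of the path $t\mapsto(1-t/T)\xi+(t/T)(1-\xi)$, where $\xi$ has law $\nu$. This map is continuous and has the right initial marginal.

Let $\phi$ be the projection of $\mathbb R$ onto $[0,1]$, and put $\Psi(\gamma)=(2\phi(\gamma(0))-1)\,\phi(\gamma(T))$. The functional $\Psi$ is $3$-Lipschitz on $\mathcal C$. For $\nu=\frac12(\delta_0+\delta_1)$ its integral under $G(\nu)$ is $-1/2$.

On the other hand, once its marginal laws are fixed, $X^{\mu,\nu}$ solves a scalar SDE with Lipschitz drift. For a given Brownian path, the terminal value of this SDE is a nondecreasing function of the initial value. Therefore $\mathbb E[\Psi(X^{\mu,\nu})]\ge0$, and $\mathbf W_p(\mathcal L(X^{\mu,\nu}),G(\nu))\ge1/6$. ∎

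*Proof of Corollary 1.3.* The two conditions are clearly necessary. For the converse we may assume that $f$ is not constant.

Let $\epsilon>0$. Choose $a_\pm\in\mathbb R^d$ with $f(a_-)<f(a_+)$, $f(a_-)\le\min u+\epsilon$, and $f(a_+)\ge\max u-\epsilon$. Then there is a continuous $\lambda\colon[0,T]\times Q\to[0,1]$ with

$$|\lambda f(a_+)+(1-\lambda)f(a_-)-u|\le\epsilon.$$

Choose $t^*>0$ such that $|u(t,x)-f(x)|\le\epsilon$ for $t\le t^*$, and put $\vartheta(t)=\min\{1,t/t^*\}$. The map

$$G(t,\nu)=(1-\vartheta(t))\,\nu+\vartheta(t)\int\big[\lambda(t,x)\delta_{a_+}+(1-\lambda(t,x))\delta_{a_-}\big]\nu(dx)$$

satisfies the assumptions of Theorem 1.2(i), and $|\int f\,dG(t,\delta_x)-u(t,x)|\le\epsilon$. Since $f$ is Lipschitz, the claim follows from that theorem. ∎

## 6. Conclusion

On a finite time interval, Theorem 1.2 shows that pair interaction, additive noise, autonomy, and gradient structure together place no restriction on the closure of the solution maps, apart from an order constraint on paths in one dimension. In particular, these properties alone give no bound on the size of an approximating DNN. Such bounds require quantitative assumptions on the coefficients, as in [18].

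We leave three questions open. We have not determined the closure on path space for $d=1$. We do not know whether the pair potential can be taken radial for $d\ge2$. Finally, when the target is a DNN, it would be interesting to know whether the size and the weights of the kernel can be kept polynomial in the size of that DNN and in $1/\epsilon$. This would be a quantitative converse of [18].
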